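# A Short Proof of Strong Convergence of a Viscosity Iteration for Fixed Points and Zeros of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of a theorem of Nandal, Chugh and Postolache. It states that, in a real Hilbert space, a viscosity iteration built from finitely many nonexpansive mappings and two maximal monotone operators converges strongly to a common solution, provided that one exists. The assumptions are those of the original theorem: the viscosity parameters tend to zero and have divergent sum, the relaxation parameters stay away from 0 and 1, and the resolvent parameters stay away from 0. We show that each closed ball centred at the expected limit is mapped into itself by all sufficiently late steps of the iteration. Since these steps are contractions, convergence follows at once. The proof needs no preliminary bound on the iterates, no lemma on real sequences and no division into cases.

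**Keywords:** viscosity approximation; nonexpansive mapping; maximal monotone operator; invariant ball; strong convergence

## 1. Introduction

Many problems of convex optimization and feasibility ask for a point that is fixed by several nonexpansive mappings and is a zero of several monotone operators. The basic methods for such problems generally converge only weakly. For the proximal point algorithm, weak convergence is due to Rockafellar [1], and Güler [2] showed that strong convergence can fail. A common remedy is to pull each iterate slightly towards a fixed anchor, as Halpern [3] did, or towards its image under a contraction, as in the viscosity method of Moudafi [4].

In 2019, Nandal, Chugh and Postolache [5] proved strong convergence of a viscosity iteration involving $m+1$ nonexpansive mappings and two resolvents. They applied it to systems of variational inequalities, to convex feasibility and to several split problems. Their proof uses the theory of strongly nonexpansive sequences [6], the resolvent identity, an auxiliary convex combination of all the operators, and the lemmas of Xu [7] and Maingé [8] on real sequences. It has two cases, according to whether or not the distance to the expected limit is eventually nonincreasing.

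Shorter treatments of such iterations are available. Saejung and Yotkaew [9] and He and Yang [10] placed the two cases inside a single lemma on real sequences. Aoyama and Kohsaka [11] and Aoyama and Toyoda [12] proved general convergence theorems for sequences of mappings. Recently, Barros, Guigues, Behling and Santos [13] used a scalar lemma based on level crossings to study Halpern's iteration in $\mathbb R^n$. These approaches follow the given orbit. One bounds the orbit, derives a recursive inequality for its distance to the limit, and applies a scalar lemma that copes with the lack of monotonicity of this distance.

In this paper we study the iteration maps instead. We prove that they eventually leave invariant every closed ball centred at the expected limit $x^*$. An orbit restarted at $x^*$ at a late time therefore stays near $x^*$, and every other orbit approaches it by contraction. This gives the main theorem of [5] at full strength. Apart from textbook facts on Hilbert spaces, the proof uses only two short lemmas, both proved below.

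## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space with identity mapping $I$. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A mapping $T\colon\mathcal H\to\mathcal H$ is *nonexpansive* if it is $1$-Lipschitz, and a *contraction with coefficient* $k\in(0,1)$ if it is $k$-Lipschitz. Its fixed point set is $\mathrm{Fix}(T)$.

An operator $B\colon\mathcal H\to2^{\mathcal H}$ is *monotone* if $\langle b-b',a-a'\rangle\ge0$ whenever $b\in Ba$ and $b'\in Ba'$. It is *maximal monotone* if, in addition, no pair can be added to its graph without destroying monotonicity.

We use the following standard facts; see [14].

- Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.
- If $T$ is nonexpansive, then $\mathrm{Fix}(T)$ is closed and convex.
- If $B$ is maximal monotone and $\lambda>0$, then $J^B_\lambda=(I+\lambda B)^{-1}$ is a nonexpansive self-mapping of $\mathcal H$ with $\mathrm{Fix}(J^B_\lambda)=B^{-1}0$.
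- The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and
$$\langle u-P_Cu,\;w-P_Cu\rangle\le0\qquad(u\in\mathcal H,\ w\in C).\tag{1}$$

The next two lemmas describe a step that makes asymptotically no progress towards a solution $p$. Their content is classical. They combine strong nonexpansiveness [6,15] with the demiclosedness principle (see [16]) and its analogue for maximal monotone operators.

**Lemma 1.** *Let $T\colon\mathcal H\to\mathcal H$ be nonexpansive with $Tp=p$, and let $v_n=(1-\gamma_n)u_n+\gamma_nTu_n$, where $\gamma_n\in(0,1)$ and $\liminf\gamma_n(1-\gamma_n)>0$. Suppose that $u_n\rightharpoonup w$ and that $\|u_n-p\|$ and $\|v_n-p\|$ have the same finite limit. Then $v_n\rightharpoonup w$ and $Tw=w$.*

**Proof.** Put $d_n=\|u_n-Tu_n\|$. Expanding the square,
$$\begin{aligned}\|v_n-p\|^2&=(1-\gamma_n)\|u_n-p\|^2+\gamma_n\|Tu_n-p\|^2-\gamma_n(1-\gamma_n)d_n^2\\&\le\|u_n-p\|^2-\gamma_n(1-\gamma_n)d_n^2.\end{aligned}$$
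Hence $d_n\to0$, and so $v_n\rightharpoonup w$. Since $\|u_n-Tw\|\le d_n+\|u_n-w\|$, we also have
$$\|w-Tw\|^2+2\langle u_n-w,w-Tw\rangle=\|u_n-Tw\|^2-\|u_n-w\|^2\le d_n^2+2d_n\|u_n-w\|.$$
Letting $n\to\infty$ gives $Tw=w$. □

**Lemma 2.** *Let $B$ be maximal monotone with $0\in Bp$, and let $v_n=J^B_{\lambda_n}u_n$, where $\lambda_n>0$ and $\liminf\lambda_n>0$. Suppose that $u_n\rightharpoonup w$ and that $\|u_n-p\|$ and $\|v_n-p\|$ have the same finite limit. Then $v_n\rightharpoonup w$ and $0\in Bw$.*

**Proof.** We have $b_n:=(u_n-v_n)/\lambda_n\in Bv_n$. Monotonicity gives $\langle u_n-v_n,v_n-p\rangle\ge0$, so
$$\|u_n-v_n\|^2\le\|u_n-p\|^2-\|v_n-p\|^2\to0.$$
Hence $v_n\rightharpoonup w$ and $b_n\to0$. Whenever $b\in Ba$, it follows that
$$\langle b,a-w\rangle=\lim_{n\to\infty}\langle b-b_n,a-v_n\rangle\ge0.$$
By maximality, $0\in Bw$. □

## 3. Main Results

**Theorem 1** ([5], Theorem 1)**.** *In a real Hilbert space $\mathcal H$, consider nonexpansive mappings $T_1,\dots,T_m,V\colon\mathcal H\to\mathcal H$, maximal monotone operators $B_1,B_2\colon\mathcal H\to2^{\mathcal H}$, and a contraction $g\colon\mathcal H\to\mathcal H$ with coefficient $k\in(0,1)$. Assume that*
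$$\Gamma:=\bigcap_{i=1}^m\mathrm{Fix}(T_i)\cap\mathrm{Fix}(V)\cap B_1^{-1}0\cap B_2^{-1}0\ne\emptyset.$$
*Let $\alpha_n,\beta_n,\gamma_n^i\in(0,1)$ and $\rho_n,\mu_n>0$ satisfy*

*(i) $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$;*

*(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;*

*(iii) $0<\liminf\gamma_n^i\le\limsup\gamma_n^i<1$ for $i=1,\dots,m$;*

*(iv) $\liminf\rho_n>0$ and $\liminf\mu_n>0$.*

*Put $V_n=(1-\beta_n)I+\beta_nV$ and $T_i^n=(1-\gamma_n^i)I+\gamma_n^iT_i$. Then, for every $x_0\in\mathcal H$, the iteration*
$$\begin{cases}y_n=\alpha_ng(x_n)+(1-\alpha_n)J^{B_2}_{\mu_n}V_nx_n,\\ x_{n+1}=J^{B_1}_{\rho_n}T_m^n\cdots T_1^ny_n,\end{cases}\qquad n\ge0,\tag{2}$$
*converges strongly to the unique fixed point $x^*\in\Gamma$ of $P_\Gamma g$.*

**Proof.** The set $\Gamma$ is closed and convex, so $P_\Gamma g$ is a contraction, and it has a unique fixed point $p=x^*$ by Banach's theorem. Put $e=g(p)-p$. By (1),
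$$\langle e,w-p\rangle\le0\qquad(w\in\Gamma).\tag{3}$$
Define
$$S_n=J^{B_2}_{\mu_n}V_n,\qquad W_n=J^{B_1}_{\rho_n}T_m^n\cdots T_1^n,\qquad G_n=\alpha_ng+(1-\alpha_n)S_n,$$
so that $x_{n+1}=W_nG_nx_n$. Each factor of $S_n$ and $W_n$ is nonexpansive and fixes $p$. Hence $G_np=p+\alpha_ne$, and both $G_n$ and $W_nG_n$ are Lipschitz with constant $q_n=1-(1-k)\alpha_n$.

Fix $r>0$ and let $D=\{z\in\mathcal H:\|z-p\|\le r\}$.

**Step 1.** *There is an $N$ such that $W_nG_n(D)\subset D$ for all $n\ge N$.*

Otherwise, for $n$ in an infinite set, there are points $z_n\in D$ with $\|W_nG_nz_n-p\|>r$. After passing to an infinite subset, we may assume that $z_n\rightharpoonup w$. All limits in this step are taken along that subset.

Put $s_n=S_nz_n$ and $t_n=G_nz_n$. Since $z_n,s_n\in D$ and $g$ is bounded on $D$,
$$t_n-s_n=\alpha_n\big(g(z_n)-s_n\big)\to0.$$
No factor of $S_n$ or $W_n$ increases the distance to $p$, so
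$$\begin{aligned}\|s_n-p\|&\le\|V_nz_n-p\|\le\|z_n-p\|\le r<\|W_nt_n-p\|\\&\le\|T_m^n\cdots T_1^nt_n-p\|\le\dots\le\|T_1^nt_n-p\|\le\|t_n-p\|.\end{aligned}\tag{4}$$
The two ends of this chain differ by at most $\|t_n-s_n\|\to0$. Thus every term of (4) tends to $r$.

By (ii)–(iv), we can now apply Lemmas 1 and 2 to the factors one after another. Lemma 1 gives $Vw=w$ and $V_nz_n\rightharpoonup w$. Lemma 2 then gives $0\in B_2w$ and $s_n\rightharpoonup w$, whence $t_n\rightharpoonup w$. For $i=1,\dots,m$ in turn, Lemma 1 gives $T_iw=w$ and $T_i^n\cdots T_1^nt_n\rightharpoonup w$. Finally, Lemma 2 gives $0\in B_1w$. Therefore $w\in\Gamma$.

On the other hand, (4) yields
$$\|t_n-p-\alpha_ne\|=\|G_nz_n-G_np\|\le q_nr\le q_n\|t_n-p\|.$$
By the Cauchy–Schwarz inequality, $\langle t_n-p-\alpha_ne,\,t_n-p\rangle\le q_n\|t_n-p\|^2$. Rearranging and dividing by $\alpha_n$, we get
$$\langle e,t_n-p\rangle\ge(1-k)\|t_n-p\|^2.$$
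In the limit, $\langle e,w-p\rangle\ge(1-k)r^2>0$, which contradicts (3).

**Step 2.** *Convergence.*

Restart the iteration at $p$ at time $N$: put $\hat x_N=p$ and $\hat x_{n+1}=W_nG_n\hat x_n$ for $n\ge N$. By Step 1, $\hat x_n\in D$ for all $n\ge N$. Hence
$$\|x_n-p\|\le r+\|x_n-\hat x_n\|\le r+\|x_N-p\|\prod_{j=N}^{n-1}q_j.$$
The product is at most $\exp\big(-(1-k)\sum_{j=N}^{n-1}\alpha_j\big)$, which tends to $0$ by (i). So $\limsup\|x_n-p\|\le r$. As $r>0$ was arbitrary, $x_n\to p$. □

**Remark 1.** The shortest earlier route known to us uses a scalar lemma such as those of [9,10]. It has four parts: boundedness of the orbit, a recursive inequality for $\|x_n-p\|^2$, identification of the weak cluster points along suitable subsequences, and the scalar lemma with its own proof. Step 1 keeps the third part and replaces the second by one use of the Cauchy–Schwarz inequality. The first and fourth parts disappear. The points $z_n$ lie in a ball by definition, and the only fact about real sequences that we need is $\prod q_j=0$.

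**Remark 2.** The individual ideas have precedents.

1. Examining the indices at which the distance to the limit increases is the idea of Maingé [8]. The closest argument we know is the proof of Lemma 3.1 in [13], which examines the upward crossings of a fixed level by a real sequence. There, a separate argument shows that the sequence returns below the level.
2. Comparing two orbits by contraction is a familiar way to transfer convergence from one iteration to another; see Suzuki [17], Lemma 4.7 of [12] and Lemma 3.2 of [18].

Our contribution is to apply the crossing argument to all points of a ball, so that the comparison orbit can start at the limit itself. We are not aware of an earlier proof of this form.

## 4. Applications

The applications in Section 4 of [5] are derived there from Theorem 1, whose statement is unchanged. We add two brief illustrations of familiar type.

### 4.1. Convex Feasibility Problem

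**Theorem 2.** *Let $C_1,\dots,C_m\subset\mathcal H$ be closed convex sets with nonempty intersection $C$, and let $u,x_0\in\mathcal H$. Suppose that $\alpha_n\in(0,1)$ satisfy (i), and that $\lambda_n^i\in(0,2)$ satisfy $0<\liminf\lambda_n^i\le\limsup\lambda_n^i<2$ for each $i$. Put $Q_i^n=I+\lambda_n^i(P_{C_i}-I)$. Then the sequence*
$$x_{n+1}=Q_m^n\cdots Q_1^n\big(\alpha_nu+(1-\alpha_n)x_n\big)$$
*converges strongly to $P_Cu$.*

**Proof.** The reflection $T_i=2P_{C_i}-I$ is nonexpansive [14], and its fixed point set is $C_i$. Apply Theorem 1 with $\gamma_n^i=\lambda_n^i/2$, $g\equiv u$, $V=I$, $B_1=B_2=0$, $\beta_n=1/2$ and $\rho_n=\mu_n=1$. □

### 4.2. Iteration with Computational Errors

The invariant ball also handles errors that are small compared with $\alpha_n$.

**Theorem 3.** *Under the assumptions of Theorem 1, with $W_n$ and $G_n$ as in its proof, let $\{\tilde x_n\}\subset\mathcal H$ satisfy*
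$$\|\tilde x_{n+1}-W_nG_n\tilde x_n\|/\alpha_n\to0.$$
*Then $\tilde x_n\to x^*$.*

**Proof.** Fix $r>0$. Choose $N$ as in Step 1, and so large that $\|\tilde x_{n+1}-W_nG_n\tilde x_n\|\le(1-q_n)r$ for $n\ge N$. Define $\hat x_n$ as in Step 2. Then, for $n\geq N$,
$$\|\tilde x_{n+1}-\hat x_{n+1}\|-r\le q_n\big(\|\tilde x_n-\hat x_n\|-r\big).$$
Since $\prod_{j\ge N}q_j=0$ and $\hat x_n\in D$, we obtain $\limsup\|\tilde x_n-x^*\|\le2r$. Now let $r\to0$. □

## 5. Concluding Remarks

The theorem of Nandal, Chugh and Postolache follows from two properties of the iteration maps: they eventually preserve every closed ball centred at $x^*$, and the product of their Lipschitz constants is zero. The first property uses $\alpha_n\to0$ and conditions (ii)–(iv). The second uses only $\sum\alpha_n=\infty$.

The method has two limitations. The index $N$ in Step 1 does not depend on $x_0$, but it is obtained by weak compactness, so the proof gives no explicit rate of convergence. Also, Step 2 compares two orbits and therefore uses nonexpansiveness between arbitrary pairs of points. As it stands, the argument does not cover the quasinonexpansive mappings treated in [11,13].
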